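\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[authoryear, round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\risk}{\mathfrak{R}_n}
\DeclareMathOperator{\avg}{avg}

\title{\Large When Is Shape as Good as Smoothness?\\
Minimax Rates for Coordinate-wise Restrictions of Arbitrary Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

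\begin{abstract}
In one dimension, knowing the sign of the $k$th derivative of a regression function gives the same minimax rate as knowing a bound on that derivative. We determine when this remains true in $d$ dimensions, with a sign restriction of order $k_j$ in the $j$th coordinate. The coordinates fall into three types, represented by monotone, convex and concave covariates. For positive signs, the type records whether $k_j$ is odd, $2$ modulo $4$, or $0$ modulo $4$. Let $\alpha=\sum_j 1/k_j$. We prove that the minimax exponent equals the smooth exponent $2/(2+\alpha)$ if and only if no type contributes more than $1+\alpha/2$ to this sum. We characterize the exponent for all orders and signs, and compute it for every mixture of monotone, convex and concave covariates. A single polynomial-time estimator is minimax up to logarithmic factors over all these classes, up to any prescribed maximal order. It allows an unknown design density and heteroscedastic errors with two moments.
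\end{abstract}

\section{Introduction}

We observe independent and identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$, with covariates in $\Omega=[0,1]^d$ and
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad \E[\xi_i\mid X_i]=0 .
\end{equation}
The goal is to estimate a bounded $f_0$ in mean squared error. Fix positive integers $k_1,\dots,k_d$. A smoothness assumption bounds the size of each derivative $\partial_j^{k_j}f_0$, and leads to the classical rate $n^{-\beta_0}$, where
\begin{equation}\label{eq:beta0}
\beta_0:=\frac{2}{2+\alpha},\qquad \alpha:=\sum_{j=1}^d\frac1{k_j}.
\end{equation}
A shape restriction prescribes only the sign $s_j\in\{-1,1\}$ of each of these derivatives. For example, a response may be increasing in some covariates, convex in others and concave in the rest.

\citet{TZK} link the two assumptions through a decomposition: a smooth function becomes shape-restricted after a polynomial is added to it. They were motivated by the agreement between the univariate rates for Lipschitz and monotone functions, and for twice differentiable and convex functions. They establish this agreement for every order when $d=1$. In higher dimensions they introduce the coordinate-wise $(k_1,\dots,k_d)$-monotone classes, and leave open both the minimax rates and the construction of optimal estimators. The decomposition shows that shape restrictions are at least as hard as smoothness. This article determines when they are no harder.

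The answer involves the signs and the residues of the orders modulo $4$. We say that coordinate $j$ is of
\begin{itemize}
\item[] \emph{odd type} if $k_j$ is odd;
\item[] \emph{convex type} if $k_j$ is even and $s_j(-1)^{k_j/2}=-1$;
\item[] \emph{concave type} if $k_j$ is even and $s_j(-1)^{k_j/2}=1$.
\end{itemize}
The \emph{weight} of a type is the sum of $1/k_j$ over its coordinates, and $\rho$ denotes the largest of the three weights. We prove that the minimax risk is $n^{-\beta+o(1)}$ for an exponent $\beta=\beta(k,s)$, and that
\begin{equation}\label{eq:law}
\beta=\beta_0\quad\text{if and only if}\quad 2\rho\le 2+\alpha .
\end{equation}

The reason is as follows. A shape-restricted function can be perturbed on a fine scale only where all its constrained derivatives are large. The problem is therefore harder than the smooth one when enough derivatives can be large on the same small set. After localization, derivatives of different types are never positively correlated, as an integration by parts shows. Derivatives of the same type can oscillate in phase, even when their orders differ, and repeating the oscillation across scales makes them concentrate together.

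Our contributions are the following.
\begin{itemize}
\item \textbf{A necessary and sufficient condition.} Theorem~\ref{thm:main} proves \eqref{eq:law} for all dimensions, orders and signs. Under strict inequality the minimax risk has exact order $n^{-\beta_0}$, with no logarithmic factor.
\item \textbf{The exponent in all cases.} Theorem~\ref{thm:variational} expresses $\beta$ through a deterministic extremal problem. We solve this problem in closed form unless \eqref{eq:law} gives $\beta<\beta_0$ and the heaviest type contains several orders. In particular, all mixtures of monotone, convex and concave covariates are covered (Corollary~\ref{cor:mixed}).
\item \textbf{One estimator for all shapes.} Theorem~\ref{thm:adaptive} gives a polynomial-time estimator whose maximal risk is within a logarithmic factor of the minimax risk over every one of these classes. It uses only an upper bound on the orders and does not use the signs.
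\item \textbf{Weak distributional assumptions.} The design density need not be known or smooth. The errors may depend on the covariates and need only have bounded conditional variance.
\end{itemize}
Table~\ref{tab:examples} gives examples. With two monotone covariates and a third of order $r$, the smooth rate is attained exactly when $r$ is even. Eight convex covariates are polynomially harder than four convex and four concave ones. Six convex covariates can be added to five monotone ones without changing the exponent.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
\textbf{Restriction} & \textbf{Smooth exponent} $\beta_0$ & \textbf{Shape exponent} $\beta$\\
\hline
Orders $(1,1,2)$ & $4/9$ & $4/9$\\
Orders $(1,1,3)$ & $6/13$ & strictly less than $6/13$\\
Orders $(1,1,4)$ & $8/17$ & $8/17$\\
8 convex & $1/3$ & $3/10$\\
4 convex, 4 concave & $1/3$ & $1/3$\\
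5 monotone & $2/7$ & $1/5$ (known)\\
5 monotone, 6 convex & $1/5$ & $1/5$\\
\hline
\end{tabular}
\caption{Minimax exponents under smoothness and under the corresponding shape restriction. All restrictions act on one coordinate at a time.}\label{tab:examples}
\end{table}

\subsection*{Notation}
We write $\mathbb N=\{0,1,\dots\}$. For a vector $v$, $|v|$ is its $\ell_1$ norm and $\|v\|_2$ its Euclidean norm. For a function, $\|\cdot\|$ is the norm of $L_2(\Omega)$ under Lebesgue measure. A box $R$ is a product of intervals; it has volume $|R|$ and side lengths $h_j(R)$, and $\avg_R$ denotes the average over it. We put
\[
D_j:=s_j\partial_j^{k_j},\qquad w(x):=\sum_{j=1}^d s_j\frac{x_j^{k_j}}{k_j!},
\]
so that $D_jw=1$. The constants $c,C$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ are positive and may depend on $d$ and on the parameters $K,L,M,\sigma,p_-,p_+$ introduced below. Statements involving $n$ hold for all $n$ above a threshold that depends on the same quantities.

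\section{Literature Review}

Univariate estimation under a sign restriction of order $k$ goes back at least to \citet{Mammen}. In several dimensions, the best understood case is $k=(1,\dots,1)$. \citet{GW} studied its metric entropy. The rate $n^{-1/d}$ for $d\ge2$, up to logarithmic factors, is established in \citet{CGS}, \citet{HWCS} and \citet{DZ}; it is slower than the Lipschitz rate when $d\ge3$. Jointly convex functions on a cube can be estimated at the smooth rate \citep{HW}, but they form a smaller class than coordinate-wise convex functions. \citet{KG} obtain nearly dimension-free rates by also restricting mixed derivatives, and note that coordinate-wise concavity alone has received little attention. Different shapes for different covariates are used in additive and index models \citep{CS}. We are not aware of earlier minimax rates for such mixtures without further structure.

Related classes bound the $L_p$ norms of the pure derivatives \citep{KLP,SWHT}. For $L_1$ bounds and equal orders, \citet{SWHT} find a phase transition at $\alpha=2$. Norm bounds of this kind do not see signs. In our setting the smooth rate can persist for arbitrarily large $\alpha$.

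Our estimator combines known tools: thresholding in a tensor-product basis with a separate scale for each coordinate \citep{NvS,Neumann}, the wavelets of \citet{Alpert}, the stability of least squares under random sampling \citep{CDL}, and the median-of-means device \citep{NY}. The comparison of a thresholding risk with a hardest rectangular subproblem follows \citet{DLM} and \citet{DJ}. The new step is to show that the wavelet coefficients of any shape-restricted function give rise to such a subproblem inside the class.

The analytic arguments have precedents outside statistics. Our correlation inequality is a quadratic estimate of the kind used in compensated compactness \citep{Tartar}. That sign constraints can improve integrability is the theme of \citet{Serre} and \citet{GRS}. Anisotropic plane waves, and the insertion of rescaled test functions into small boxes, are used by \citet{KSW} to disprove $L_1$ inequalities between differential operators, under a parity assumption on the orders. We use both devices in our lower bound.

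\section{Estimation Procedures}

\subsection{Coordinate-wise decomposition spaces}

Let $\mathcal C(k,s)$ be the set of Borel functions $g:\Omega\to\mathbb R$ such that, for each $j$,
\[
s_j\sum_{i=0}^{k_j}(-1)^{k_j-i}\binom{k_j}{i}\,g(x_1,\dots,x_j+ih,\dots,x_d)\ge0
\]
whenever $h>0$ and all the arguments lie in $\Omega$. Fix $M>0$ and $L\ge0$, and define
\begin{equation}\label{eq:class}
\cF=\cF(k,s,L):=\{f:\ \|f\|_\infty\le M,\ f+Lw\in\mathcal C(k,s)\}.
\end{equation}
This is the bounded part of the decomposition space of \citet{TZK}, with arbitrary signs allowed. The spaces increase with $L$, and $L=0$ gives the shape-restricted class itself. A smooth $f$ bounded by $M$ belongs to $\cF$ if and only if $D_jf\ge-L$ for all $j$.

\subsection{Thresholded medians of least squares estimators}\label{sec:estimator}

We work under two assumptions.

\begin{assumption}\label{as:design}
The covariate has a density $p$ with $0<p_-\le p\le p_+<\infty$ on $\Omega$.
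\end{assumption}
\begin{assumption}\label{as:noise}
For some $\sigma>0$, $\E[\xi_i^2\mid X_i]\le\sigma^2$ almost surely.
\end{assumption}

Fix an integer $K\ge\max_jk_j$. Let $V_l$ be the space of functions on $[0,1]$ that are polynomials of degree less than $K$ on each dyadic interval of length $2^{-l}$. Put $U_0=V_1$ and $U_l=V_{l+1}\ominus V_l$ for $l\ge1$. Each $U_l$ has an orthonormal basis whose elements are supported on single dyadic intervals of length $2^{-l}$ and are bounded by $C2^{l/2}$. There are at most $2K$ of them per interval. For $l\ge1$ they are orthogonal to polynomials of degree less than $K$.

The tensor products of these functions form an orthonormal basis $\{\psi\}$ of $L_2(\Omega)$. Each $\psi$ has a \emph{level} $\ell\in\mathbb N^d$ and is attached to one box of $\cD_\ell$, the set of $2^{|\ell|}$ dyadic boxes with sides $2^{-\ell_1},\dots,2^{-\ell_d}$. Let
\[
J:=\left\lfloor\log_2\frac{n}{(\log n)^{d+2}}\right\rfloor,\qquad
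\ell^*_j:=\frac{\log_2n}{k_j(2+\alpha)},
\]
and let $\boldsymbol\psi(x)$ be the vector of all basis functions with $|\ell|\le J$. Choose an \emph{anchor} $\ell^\circ\in\{0,\ell^*\}$ and put $q_\ell:=2+\lceil|\ell-\ell^\circ|\rceil$. The procedure has four steps.
\begin{enumerate}
\item For each $q\in\{q_\ell:|\ell|\le J\}$, form $4q$ disjoint groups of $N_q:=\lfloor n/(4q)\rfloor$ observations.
\item In each group, let $\widehat G$ be the average of $\boldsymbol\psi(X_i)\boldsymbol\psi(X_i)^\top$. If $\lambda_{\min}(\widehat G)\ge p_-/2$, regress $Y_i$ on $\boldsymbol\psi(X_i)$ by least squares. Otherwise set all coefficients to zero.
\item For each $\psi$ of level $\ell$ with $|\ell|\le J$, let $\widehat\mu_\psi$ be a median of its $4q_\ell$ estimated coefficients from the groups with $q=q_\ell$.
\item Return $\sum_\psi\operatorname{sign}(\widehat\mu_\psi)(|\widehat\mu_\psi|-\lambda_\ell)_+\,\psi$, where $\lambda_\ell^2:=128\sigma^2/(p_-N_{q_\ell})$.
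\end{enumerate}
We denote the result by $\widehat f_n$ when $\ell^\circ=0$ and by $\widehat f_n^{\,*}$ when $\ell^\circ=\ell^*$.

\begin{remark}[Inputs and computation]
The estimator $\widehat f_n$ uses the bounds $K$, $\sigma$ and $p_-$, but not $k$, $s$, $L$ or $M$. The estimator $\widehat f_n^{\,*}$ also uses $k$. Each requires $O(\log^2n)$ least squares fits with at most $n$ unknowns.
\end{remark}

\section{Rates of Convergence and Oracle Inequalities}

By Assumption~\ref{as:design}, $\|\cdot\|$ is equivalent to the $L_2$ norm under the design distribution, so all results hold for either loss.

\subsection{A general oracle inequality}

For a dyadic box $R$, let $b_R(f)^2$ be the sum of $\langle f,\psi\rangle^2$ over the basis functions attached to $R$.

\begin{theorem}\label{thm:oracle}
Suppose Assumptions~\ref{as:design} and~\ref{as:noise} hold and $\|f_0\|_\infty\le M$. Write $b_R=b_R(f_0)$. The estimator $\widehat f$ with anchor $\ell^\circ$ satisfies
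\[
\E\|\widehat f-f_0\|^2\lesssim
\sum_{|\ell|\le J}q_\ell\sum_{R\in\cD_\ell}\min\Big(b_R^2,\frac1n\Big)
+\frac{2^{|\ell^\circ|}}{n}
+\log n\sum_{|\ell|>J}\sum_{R\in\cD_\ell}b_R^2 .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:oracle}. No shape restriction is involved at this stage.

\subsection{Minimax rates for decomposition spaces}

Define the minimax risk
\[
\risk:=\inf_{\widetilde f}\ \sup_{\cF}\ \E\|\widetilde f-f_0\|^2,
\]
where $\sup_\cF$ ranges over all distributions \eqref{eq:model} with $f_0\in\cF(k,s,L)$ that satisfy Assumptions~\ref{as:design} and~\ref{as:noise}. Our lower bounds already hold for any one such design with independent $N(0,\sigma^2)$ errors. The following is the main result.

\begin{theorem}[Shape versus smoothness]\label{thm:main}
For every $d$, $k$ and $s$ there is an exponent $\beta=\beta(k,s)\in(0,\beta_0]$ such that, for every $L\ge0$ and $\varepsilon>0$,
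\[
c_\varepsilon\,n^{-\beta-\varepsilon}\le\risk\le C\,n^{-\beta}(\log n)^{3d+3}.
\]
\begin{enumerate}
\item[(i)] If $2\rho<2+\alpha$, then $\beta=\beta_0$ and $\risk\asymp n^{-\beta_0}$.
\item[(ii)] If $2\rho=2+\alpha$, then $\beta=\beta_0$ and $\risk\gtrsim n^{-\beta_0}$.
\item[(iii)] If $2\rho>2+\alpha$, let $\cT$ be the set of coordinates of the unique type with weight $\rho$, and let $m=\min_{j\in\cT}k_j$. Then
\begin{equation}\label{eq:beta1}
\beta_1:=\frac{2m-1}{(m-1)(2+\alpha)+\rho}\ \le\ \beta\ <\ \beta_0 .
\end{equation}
If $k_j=m$ for all $j\in\cT$, then $\beta=\beta_1$ and $\risk\gtrsim n^{-\beta_1}$.
\end{enumerate}
\end{theorem}

The next result applies whether or not $\beta$ is available in closed form.

\begin{theorem}[Optimality for all shapes]\label{thm:adaptive}
For every $k$ with $\max_jk_j\le K$, every $s$ and every $L\ge0$,
\[
\sup_\cF\E\|\widehat f_n-f_0\|^2\lesssim(\log n)^{3d+3}\,\risk .
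\]
If $2\rho<2+\alpha$, then $\sup_\cF\E\|\widehat f_n^{\,*}-f_0\|^2\lesssim\risk$.
\end{theorem}

Both theorems are proved at the end of Section~\ref{sec:variational}.

\begin{corollary}[Monotone, convex and concave covariates]\label{cor:mixed}
Suppose the restriction is monotonicity in $d_1$ coordinates, convexity in each of $d_2$ coordinates, and concavity in each of the remaining $d_3$. Then $n^{-\beta}\lesssim\risk\lesssim n^{-\beta}(\log n)^{3d+3}$, where
\[
\beta=\min\left\{\frac{4}{4+2d_1+d_2+d_3},\ \frac1{d_1},\ \frac{6}{4+2d_1+d_2+d_3+\max(d_2,d_3)}\right\}
\]
and $1/0=\infty$. The logarithmic factor can be omitted when the first term is the unique minimum.
\end{corollary}
\begin{proof}
The weights are $d_1$, $d_2/2$ and $d_3/2$, and each type has a single order. The first term is $\beta_0$. The other two are the fraction in \eqref{eq:beta1}, evaluated for the odd type and for the heavier even type. That fraction is smaller than $\beta_0$ exactly when twice the weight exceeds $2+\alpha$, and equals $\beta_0$ in the case of equality. At most one type can have such a weight, so Theorem~\ref{thm:main} gives the claim.
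\end{proof}

\begin{remark}[The role of different orders]
The strict inequality in \eqref{eq:beta1} can hold even though no single order has weight above $1+\alpha/2$. For $k=(1,1,3)$, the two monotone coordinates have weight $2<13/6$. The loss comes from their interaction with the third derivative. It disappears if the third order is changed to either $2$ or $4$.
\end{remark}

\section{A Variational Characterization of the Rate}\label{sec:variational}

Multiplication by a cutoff function destroys a shape restriction, but it preserves the decomposition spaces up to a change in $L$ (Lemma~\ref{lem:cutoff}). This lets us work with compactly supported functions, even when the class of interest has $L=0$.

\begin{definition}\label{def:config}
A \emph{base function} is a $g\in C_c^\infty((0,1)^d)$ with $\nu_j:=1+D_jg\ge0$ for all $j$. A \emph{configuration} consists of a base function, finitely many disjoint open boxes $R\subseteq(0,1)^d$, and amplitudes $a_R>0$, such that
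\[
\nu_j\ \ge\ t_j(R):=a_R\,h_j(R)^{-k_j}\quad\text{on }R,\qquad j=1,\dots,d .
\]
The \emph{energy} of $R$ is $e_R:=a_R^2|R|$.
\end{definition}

Thus a bump of height comparable to $a_R$ can be added to or subtracted from $g+w$ on each box without leaving $\mathcal C(k,s)$. Define
\begin{align}
\Psi(n)&:=\sup\Big\{\sum_R\min(e_R,1/n):\ \text{all configurations}\Big\},\notag\\
\beta&:=\max\Big\{\gamma\in[0,1]:\ \sum_Re_R^{1-\gamma}\le1\ \text{for every configuration}\Big\}.\label{eq:beta}
\end{align}
Appendix~\ref{app:config} verifies that the maximum exists.

\begin{theorem}\label{thm:variational}
For all $k$, $s$ and $L$,
\begin{equation}\label{eq:sandwich}
\Psi(n)\lesssim\risk\le\sup_\cF\E\|\widehat f_n-f_0\|^2\lesssim(\log n)^{3d+3}\,\Psi(n),
\end{equation}
and for every $\varepsilon>0$,
\begin{equation}\label{eq:psi-exponent}
c_\varepsilon n^{-\beta-\varepsilon}\le\Psi(n)\le n^{-\beta}.
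\end{equation}
If $2\rho<2+\alpha$, then $\sup_\cF\E\|\widehat f_n^{\,*}-f_0\|^2\lesssim n^{-\beta_0}$.
\end{theorem}

The proof is given in Appendix~\ref{app:minimax}. The three types enter through the next inequality. Call $\theta\in[0,\infty)^d$ \emph{admissible} if $|\theta|\le2$ and the sum of the $\theta_j$ over each type is at most $1$.

\begin{proposition}\label{prop:product}
For every base function and every admissible $\theta$, we have $\int_\Omega\prod_j\nu_j^{\theta_j}\le1$. Consequently, every configuration satisfies
\begin{equation}\label{eq:product}
\sum_R|R|\prod_jt_j(R)^{\theta_j}\le1 .
\end{equation}
\end{proposition}
\begin{proof}
Since $g$ has compact support, $\int\nu_j=1$ and $\int\nu_i\nu_j=1+\int D_ig\,D_jg$. Suppose that $i$ and $j$ have different types. Exchanging the two operators by integration by parts multiplies the last integral by $(-1)^{k_i+k_j}$, so it vanishes if $k_i+k_j$ is odd. Otherwise both orders are even, and
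\[
\int D_ig\,D_jg=s_i(-1)^{k_i/2}\,s_j(-1)^{k_j/2}\int\big(\partial_i^{k_i/2}\partial_j^{k_j/2}g\big)^2\le0 .
\]
In both cases $\int\nu_i\nu_j\le1$.

Number the types $r=1,2,3$, and let $y_r$ be the sum of the $\theta_j$ of type $r$. Let $Z_r$ be the average of the $\nu_j$ of that type with weights $\theta_j/y_r$, or $Z_r=1$ if $y_r=0$. Then $\int Z_r=1$, and $\int Z_rZ_{r'}\le1$ for $r\ne r'$. The arithmetic-geometric mean inequality gives $\prod_j\nu_j^{\theta_j}\le\prod_rZ_r^{y_r}$, with $0^0=1$. The vector $y$ lies in $\{y\in[0,1]^3:|y|\le2\}$, whose vertices are the $0$--$1$ vectors with at most two ones. The bound $\int\prod_rZ_r^{y_r}\le1$ holds at every vertex, and hence on the whole polytope by H\"older's inequality.
\end{proof}

The vector $\theta_j=\beta_0/k_j$ is admissible exactly when $2\rho\le2+\alpha$. This is the origin of condition \eqref{eq:law}.

\begin{proposition}\label{prop:value}
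We always have $\Psi(n)\gtrsim n^{-\beta_0}$ and $\beta\le\beta_0$. Moreover:
\begin{enumerate}
\item[(a)] If $2\rho\le2+\alpha$, then $\beta=\beta_0$.
\item[(b)] If $2\rho>2+\alpha$, then $\beta_1\le\beta<\beta_0$.
\item[(c)] If $2\rho>2+\alpha$ and $k_j=m$ for all $j\in\cT$, then $\Psi(n)\gtrsim n^{-\beta_1}$ and $\beta=\beta_1$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:config}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:adaptive}]
The general bounds in both theorems follow from \eqref{eq:sandwich} and \eqref{eq:psi-exponent}. Proposition~\ref{prop:value} gives the statements about $\beta$. Together with $\risk\gtrsim\Psi(n)$, it also gives the lower bounds in (i)--(iii). If $2\rho<2+\alpha$, the last statement of Theorem~\ref{thm:variational} yields
$n^{-\beta_0}\lesssim\risk\le\sup_\cF\E\|\widehat f_n^{\,*}-f_0\|^2\lesssim n^{-\beta_0}$.
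\end{proof}

\section{Conclusions}

Coordinate-wise shape restrictions have the same minimax exponent as smoothness assumptions exactly when none of the three types has weight above $1+\alpha/2$. In particular, the difficulty of the problem is not determined by the orders alone, since changing convexity to concavity in some coordinates can change the rate. One estimator is nearly optimal in all cases.

Several questions remain. When $2\rho>2+\alpha$ and the heaviest type contains different orders, we have the characterization \eqref{eq:beta} and the bounds \eqref{eq:beta1}, but no closed form for $\beta$. The simplest such case is $k=(1,1,3)$. When $2\rho\ge2+\alpha$, we have not determined which logarithmic factors are necessary. Finally, our estimator uses bounds on the noise level and the design density, and it would be useful to remove these inputs.

\begin{thebibliography}{99}\small

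\bibitem[Alpert(1993)]{Alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem[Chatterjee et~al.(2018)]{CGS} S.~Chatterjee, A.~Guntuboyina and B.~Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24, 2018.

\bibitem[Chen and Samworth(2016)]{CS} Y.~Chen and R.~J. Samworth. Generalized additive and index models with shape constraints. \emph{J. R. Stat. Soc. B}, 78, 2016.

\bibitem[Cohen et~al.(2013)]{CDL} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.

\bibitem[Deng and Zhang(2020)]{DZ} H.~Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.}, 48, 2020.

\bibitem[Donoho and Johnstone(1994)]{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81, 1994.

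\bibitem[Donoho et~al.(1990)]{DLM} D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Gao and Wellner(2007)]{GW} F.~Gao and J.~A. Wellner. Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.}, 98, 2007.

\bibitem[Guerra et~al.(2021)]{GRS} A.~Guerra, B.~Rai\c{t}\u{a} and M.~Schrecker. Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657, 2021.

\bibitem[Han et~al.(2019)]{HWCS} Q.~Han, T.~Wang, S.~Chatterjee and R.~J. Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.}, 47, 2019.

\bibitem[Han and Wellner(2016)]{HW} Q.~Han and J.~A. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.

\bibitem[Kazaniecki et~al.(2017)]{KSW} K.~Kazaniecki, D.~M. Stolyarov and M.~Wojciechowski. Anisotropic Ornstein noninequalities. \emph{Anal. PDE}, 10, 2017.

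\bibitem[Kerkyacharian et~al.(2001)]{KLP} G.~Kerkyacharian, O.~Lepski and D.~Picard. Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields}, 121, 2001.

\bibitem[Ki and Guntuboyina(2025)]{KG} D.~Ki and A.~Guntuboyina. Totally concave regression. arXiv:2501.04360, 2025.

\bibitem[Mammen(1991)]{Mammen} E.~Mammen. Nonparametric regression under qualitative smoothness assumptions. \emph{Ann. Statist.}, 19, 1991.

\bibitem[Nemirovsky and Yudin(1983)]{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Neumann(2000)]{Neumann} M.~H. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. \emph{Statist. Sinica}, 10, 2000.

\bibitem[Neumann and von Sachs(1997)]{NvS} M.~H. Neumann and R.~von Sachs. Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. \emph{Ann. Statist.}, 25, 1997.

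\bibitem[Sadhanala et~al.(2021)]{SWHT} V.~Sadhanala, Y.-X. Wang, A.~J. Hu and R.~J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758, 2021.

\bibitem[Serre(2018)]{Serre} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C}, 35, 2018.

\bibitem[Takatsu et~al.(2023)]{TZK} K.~Takatsu, T.~Zhang and A.~K. Kuchibhotla. From isotonic to Lipschitz regression: a new interpolative perspective on shape-restricted estimation. arXiv:2307.05732, 2023.

\bibitem[Tartar(1979)]{Tartar} L.~Tartar. Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}. Pitman, 1979.

\bibitem[Tropp(2012)]{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\end{thebibliography}

\appendix

\section{Proofs Related to Configurations}\label{app:config}

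\subsection{Basic properties}

For a base function, $\nu_j$ has integral $1$ along every segment of $\Omega$ of unit length in direction $j$. Hence $\int_0^1|D_1g|\,dx_1\le2$, and integrating $k_1$ times gives $\|g\|_\infty\le2$. Taking a segment through a box $R$ of a configuration gives $t_j(R)h_j(R)\le1$, that is,
\begin{equation}\label{eq:line}
a_R\le h_j(R)^{k_j-1}\le1 .
\end{equation}
Therefore $e_R\le|R|$. The set in \eqref{eq:beta} is thus a closed interval containing $0$, and $\beta$ is well defined. The \emph{trivial configuration} has $g=0$ and the single box $(0,1)^d$ with amplitude $1$. Using it, and the inequality $\min(e,1/n)\le e^{1-\beta}n^{-\beta}$, we get
\begin{equation}\label{eq:psi-basic}
n^{-1}\le\Psi(n)\le n^{-\beta}.
\end{equation}
Finally, $|R|=a_R^\alpha\prod_jt_j(R)^{-1/k_j}$, so that for every $\gamma$,
\begin{equation}\label{eq:identity}
e_R^{1-\gamma}=|R|\;a_R^{2-\gamma(2+\alpha)}\prod_jt_j(R)^{\gamma/k_j}.
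\end{equation}

The next lemma shows that a single configuration gives a lower bound at every sample size. The argument is the usual stopping construction for self-similar sets.

\begin{lemma}[Iteration]\label{lem:iterate}
Let $\gamma\in[0,1]$. If some configuration with at least two boxes has $\sum_Re_R^{1-\gamma}\ge1$, then $\Psi(n)\ge(e_{\min}/n)^\gamma$ for $n\ge2$, where $e_{\min}=\min_Re_R$.
\end{lemma}
\begin{proof}
Denote the given base function by $g'$, its boxes by $R'$, and put $\nu'_j=1+D_jg'$. There are at least two boxes, so every $e_{R'}<1$. Let $R$ be a box of any configuration, with base function $g$, and let $A$ be the coordinate-wise increasing affine map of $R$ onto $(0,1)^d$. Replace $g$ on $R$ by $g+a_R\,g'\circ A$. The new function is smooth, and on $R$ the new $\nu_j$ equals
\[
\nu_j+t_j(R)\,(D_jg')\circ A\ \ge\ t_j(R)\,\nu_j'\circ A\ \ge\ 0 .
\]
We therefore obtain a configuration on replacing $R$ by the boxes $A^{-1}R'$ with amplitudes $a_Ra_{R'}$. Their energies are $e_Re_{R'}$, so the replacement does not decrease $\sum e^{1-\gamma}$.

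Start from the trivial configuration, and replace boxes of energy greater than $1/n$ until none remains. This takes finitely many steps. The final energies lie in $[e_{\min}/n,1/n]$, and so
$\Psi(n)\ge\sum e\ge(e_{\min}/n)^\gamma\sum e^{1-\gamma}\ge(e_{\min}/n)^\gamma$.
\end{proof}

From now on, let $Q=[1/6,5/6]^d$, and fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$.

\begin{lemma}[Cutoff]\label{lem:cutoff}
Let $F\in C^\infty(\Omega)$ satisfy $|F|\le H$ and $D_jF\ge0$ for all $j$. There is $c_0\in(0,1/2]$, depending only on $H$, $d$ and $K$, such that $g=c_0\chi F$ is a base function with
\[
\nu_j\ge\tfrac12+c_0\,\chi\,D_jF,\qquad j=1,\dots,d .
\]
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1/6]$ such that $\chi$ is supported in $[\delta,1-\delta]^d$. Let $\varphi$ be the restriction of $F$ to a unit segment in direction $j$. By the mean value theorem for finite differences, for each $i<k_j$ every subinterval of length $\delta$ contains a point where $|\varphi^{(i)}|\le CH$. The function $\varphi^{(k_j-1)}$ is monotone. Using such points in $[0,\delta]$ and $[1-\delta,1]$, we see that it is bounded by $CH$ on $[\delta,1-\delta]$. Integrating from such points in $[\delta,1-\delta]$ bounds the lower derivatives in turn. Leibniz's rule now gives $|D_j(\chi F)-\chi D_jF|\le CH$, and it suffices to take $c_0$ small.
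\end{proof}

\subsection{Proof of Proposition~\ref{prop:value}}

\emph{The smooth exponent.} Let $k_*=\prod_jk_j$. Take $g=0$, divide the cube into boxes with sides $2^{-k_*/k_j}$, and give each the amplitude $2^{-k_*}$. Then $t_j(R)=1$, and \eqref{eq:identity} gives $\sum_Re_R^{1-\beta_0}=1$. Lemma~\ref{lem:iterate} yields $\Psi(n)\gtrsim n^{-\beta_0}$, and \eqref{eq:psi-basic} yields $\beta\le\beta_0$.

If $2\rho\le2+\alpha$, then $\theta_j=\beta_0/k_j$ is admissible, since $\beta_0\rho\le1$ and $\beta_0\alpha<2$. By \eqref{eq:identity} and \eqref{eq:product}, every configuration has $\sum_Re_R^{1-\beta_0}\le1$. This proves (a). In the rest of the proof we assume $2\rho>2+\alpha$, which implies $\beta_1<\beta_0$.

\medskip\noindent
\emph{Proof that $\beta\ge\beta_1$.} Put $\eta=2-\beta_1(2+\alpha)>0$. The definition of $\beta_1$ gives $\beta_1\rho-(m-1)\eta=1$. By \eqref{eq:line},
\[
a_Rt_j(R)^{k_j-1}=\big(a_Rh_j(R)^{1-k_j}\big)^{k_j}\le1 .
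\]
Since also $a_R\le1$, we have $a_Rt_j(R)^{m-1}\le1$ for every $j\in\cT$. The numbers $1/(k_j\rho)$, $j\in\cT$, sum to one, and so
$a_R^\eta\le\prod_{j\in\cT}t_j(R)^{-(m-1)\eta/(k_j\rho)}$. Substituting into \eqref{eq:identity},
\[
e_R^{1-\beta_1}\le|R|\prod_{j\in\cT}t_j(R)^{1/(k_j\rho)}\prod_{j\notin\cT}t_j(R)^{\beta_1/k_j}.
\]
The exponents sum to $1$ over $\cT$, and to $\beta_1(\alpha-\rho)<\beta_0\alpha/2<1$ over its complement. They are admissible, so \eqref{eq:product} gives $\sum_Re_R^{1-\beta_1}\le1$.

\medskip\noindent
\emph{Proof that $\beta<\beta_0$.} We first choose a function $\varphi$ and signs $\epsilon_j$ such that
\begin{equation}\label{eq:phase}
s_j\,\epsilon_j^{k_j}\,\varphi^{(k_j)}=\cos\qquad\text{for all }j\in\cT .
\end{equation}
If $\cT$ is the odd type, take $\varphi=\sin$ and $\epsilon_j=s_j(-1)^{(k_j-1)/2}$. Otherwise take $\epsilon_j=1$, with $\varphi=-\cos$ for the convex type and $\varphi=\cos$ for the concave type. For large $N$, put
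\[
z_N(x)=\sum_{j\in\cT}\epsilon_jN^{1/k_j}x_j,\qquad g_N=\frac{\chi}{2N}\,\varphi(z_N).
\]
By Leibniz's rule and \eqref{eq:phase}, uniformly on $\Omega$ as $N\to\infty$,
\[
\nu_j=1+\tfrac12\chi\cos z_N+o(1)\quad(j\in\cT),\qquad \nu_j=1+o(1)\quad(j\notin\cT).
\]
Thus $g_N$ is a base function with all $\nu_j\ge1/3$ when $N$ is large. Let $r=\beta_0\rho>1$. For $|y|\le1/2$ we have $(1+y)^r\ge1+ry+cy^2$. The Riemann--Lebesgue lemma then gives
\[
\int\prod_j\nu_j^{\beta_0/k_j}=\int\big(1+\tfrac12\chi\cos z_N\big)^r+o(1)\ge1+\frac c8\int\chi^2+o(1).
\]
Fix a large $N$ for which the left side exceeds $1$. By continuity, $\Omega$ can be divided into finitely many cubes $B$ such that the numbers $t_{j,B}=\inf_B\nu_j$ satisfy $\sum_B|B|\prod_jt_{j,B}^{\beta_0/k_j}>1$.

For small $a>0$, place in each $B$ a maximal grid of boxes with sides $(a/t_{j,B})^{1/k_j}$, and give each the amplitude $a$. This is a configuration with $t_j(R)=t_{j,B}$ for $R\subseteq B$. As $a\to0$, the boxes fill a proportion of each $B$ tending to one. By \eqref{eq:identity}, $\sum_Re_R^{1-\beta_0}>1$ for small $a$. Hence $\beta_0$ lies outside the closed interval in \eqref{eq:beta}, and $\beta<\beta_0$. This completes (b).

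\medskip\noindent
\emph{Proof of (c).} We concentrate the derivatives in $\cT$ near a hyperplane. For $m=1$ this is the antichain construction used in isotonic regression \citep{GW,HWCS}. If $m$ is odd, let $\epsilon_j=s_j$ and $\varsigma=1$. If $m$ is even, let $\epsilon_j=1$ and let $\varsigma$ be the common value of $s_j$ on $\cT$. Fix a nonnegative $\phi\in C_c^\infty(\mathbb R)$ with $\phi\ge1$ on $[-d,d]$. For small $h>0$, put
\[
z(x)=\sum_{j\in\cT}\epsilon_j(x_j-\tfrac12),\qquad
F(x)=\varsigma\int_{-\infty}^{z(x)}\frac{(z(x)-u)^{m-1}}{(m-1)!}\,\frac{\phi(u/h)}{h}\,du .
\]
Then $F$ is bounded on $\Omega$ uniformly in $h$. Also $D_jF=\phi(z/h)/h$ for $j\in\cT$, and $D_jF=0$ for $j\notin\cT$. Lemma~\ref{lem:cutoff} gives a base function with all $\nu_j\ge1/2$, and with $\nu_j\ge c_0/h$ on $Q\cap\{|z|\le dh\}$ for $j\in\cT$.

Consider the grid with a vertex at the center of $\Omega$, with mesh $h$ in the directions $j\in\cT$ and mesh $h^{(m-1)/k_j}/3$ in the others. Keep the boxes that lie in $Q$ and whose lower corner satisfies $z=0$. On these boxes $|z|\le dh$, so they form a configuration with amplitude $a=c_03^{-K}h^{m-1}$. Their total volume is at least $ch$: all but one of the grid indices in $\cT$ can be chosen freely with modulus at most $1/(6dh)$, and $z=0$ determines the last. Since $\cT$ has $m\rho$ elements,
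\[
e_R\le h^{2(m-1)+m\rho+(m-1)(\alpha-\rho)}=h^{(m-1)(2+\alpha)+\rho}.
\]
Choose $h$ so that the right side equals $1/n$. Then $\Psi(n)\ge\sum_Re_R\gtrsim h^{2m-1}=n^{-\beta_1}$. By \eqref{eq:psi-basic} and (b), $\beta=\beta_1$. \qed

\section{Decomposition and Approximation Results}\label{app:approx}

This section converts the wavelet coefficients of a function in $\cF$ into configurations. Derivatives may blow up at the boundary, so we first divide the cube according to the distance from its faces.

Fix a level $\ell$ and write $h_j=2^{-\ell_j}$. In direction $j$, call $[0,h_j]$ and $[1-h_j,1]$ the \emph{outer} intervals; they coincide when $\ell_j=0$. Call $[2^{-i},2^{-i+1}]$ for $2\le i\le\ell_j$, and their reflections about $1/2$, the \emph{inner} intervals. Together they partition $[0,1]$ up to endpoints. A \emph{cell} is a product $W=\prod_jW_j$ of such intervals, and we write $\delta_j=|W_j|$. There are at most $2^d\prod_j(1+\ell_j)$ cells, and each $R\in\cD_\ell$ lies in exactly one of them.

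\begin{lemma}\label{lem:transfer}
Let $f\in\cF\cap C^\infty(\Omega)$ and $b_R=b_R(f)$. For every level $\ell$ and cell $W$, there is a configuration with one box $R'$ for each $R\in\cD_\ell$ with $R\subseteq W$ and $b_R>0$, such that
\[
h_j(R')=\frac{h_j}{3\delta_j},\qquad a_{R'}=c\,b_R|R|^{-1/2}.
\]
In particular, $e_{R'}\asymp b_R^2/|W|$. The constants do not depend on $f$, $\ell$ or $W$.
\end{lemma}
\begin{proof}
Put $\bar f=f+Lw$, so that $D_j\bar f\ge0$ and $|\bar f|\le M+dL$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
b_R|R|^{-1/2}\le M .
\end{equation}
If $\ell_j\ge1$, the basis functions attached to $R$ are orthogonal, in the variable $x_j$, to polynomials of degree less than $k_j$. They are also bounded by $C|R|^{-1/2}$. On each segment of $R$ in direction $j$, $f$ differs from a Taylor polynomial of degree $k_j-1$ by at most $h_j^{k_j-1}$ times the integral of $|D_jf|$ over that segment. Therefore
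\begin{equation}\label{eq:taylor}
b_R|R|^{-1/2}\lesssim h_j^{k_j}\avg_R|D_jf|\lesssim h_j^{k_j}\big(1+\avg_RD_j\bar f\big).
\end{equation}

We now turn these averages into pointwise bounds. Let $A$ be the coordinate-wise increasing affine map that takes $Q$ onto $W$. Its slope in direction $j$ is $3\delta_j/2$. For $x\in\Omega$, define a box $B(x)=\prod_jB_j(x)$ as follows. If $W_j$ is outer, let $B_j(x)=W_j$. If $W_j$ is inner, let $B_j(x)$ be the interval of length $3h_j/2$ centered at $(Ax)_j$. In the inner case $h_j\le\delta_j$, so every point of $B_j(x)$ is within $\delta_j/4+3h_j/4\le\delta_j$ of $W_j$. Hence $B(x)\subseteq\Omega$.

The function $F(x)=\avg_{B(x)}\bar f$ is smooth and bounded by $M+dL$. It satisfies $D_jF=0$ if $W_j$ is outer, and
\[
D_jF(x)=(3\delta_j/2)^{k_j}\avg_{B(x)}D_j\bar f\ge0
\]
if $W_j$ is inner. Let $g$ be the base function obtained from $F$ by Lemma~\ref{lem:cutoff}.

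Let $R'$ be the preimage under $A$ of the open box concentric with $R$ with sides $h_j/2$. These boxes are disjoint, lie in $Q$, and have the stated sides. For $x\in R'$ we have $R\subseteq B(x)$ and $|B(x)|\le(3/2)^d|R|$. Suppose $W_j$ is inner. Since $D_j\bar f\ge0$ and $\delta_j\le1$, on $R'$ we obtain
\[
h_j(R')^{k_j}\nu_j\gtrsim(h_j/\delta_j)^{k_j}\big(1+\delta_j^{k_j}\avg_RD_j\bar f\big)\gtrsim b_R|R|^{-1/2},
\]
using \eqref{eq:taylor}. If $W_j$ is outer, then $h_j(R')=1/3$ and $\nu_j\ge1/2$, and the same conclusion follows from \eqref{eq:bessel}. The stated amplitudes thus satisfy Definition~\ref{def:config} when $c$ is small.
\end{proof}

\begin{proposition}\label{prop:coefficients}
Let $f\in\cF$ and $b_R=b_R(f)$. Put $S_\ell=\sum_{R\in\cD_\ell}\min(b_R^2,1/n)$. For every level $\ell$,
\begin{align}
S_\ell&\lesssim\Psi(n)\prod_j(1+\ell_j),\label{eq:S}\\
\sum_{R\in\cD_\ell}b_R^2&\lesssim2^{-\max_j\ell_j}\prod_j(1+\ell_j).\label{eq:tail}
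\end{align}
If $2\rho<2+\alpha$, there is $\kappa>0$, depending only on $k$ and $s$, such that
\begin{equation}\label{eq:decay}
S_\ell\lesssim n^{-\beta_0}\,2^{-\kappa|\ell-\ell^*|}.
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $f$ is smooth. Indeed, let $\omega$ be a smooth probability density supported in $(-1/2,1/2)^d$, and for small $\varepsilon>0$ put
\[
f_\varepsilon(x)=\int f\big(\varepsilon\mathbf 1+(1-2\varepsilon)x+\varepsilon u\big)\,\omega(u)\,du,
\qquad \mathbf 1=(1,\dots,1).
\]
This operation produces smooth functions and preserves $\mathcal C(k,s)$. Also $D_jw_\varepsilon=(1-2\varepsilon)^{k_j}\le1$. Hence $D_jf_\varepsilon\ge-L$ and $f_\varepsilon\in\cF$. Moreover $\|f_\varepsilon-f\|\to0$, and the left sides of \eqref{eq:S}--\eqref{eq:decay} are continuous in $f$.

Apply Lemma~\ref{lem:transfer} to a cell $W$. Since $b_R^2\lesssim e_{R'}$, this cell contributes at most $C\Psi(n)$ to $S_\ell$. Summing over cells proves \eqref{eq:S}. Next, \eqref{eq:line} and $\int\nu_j=1$ give, for every $j$,
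\[
\sum_{R'}e_{R'}\le\sum_{R'}a_{R'}|R'|\le\Big(\frac{h_j}{3\delta_j}\Big)^{k_j}\le\frac{h_j}{\delta_j}.
\]
So $\sum_{R\subseteq W}b_R^2\lesssim|W|h_j/\delta_j\le h_j$. Summing over cells proves \eqref{eq:tail}.

Now let $2\rho<2+\alpha$. There is $\varepsilon>0$ such that each of the $2^d$ vectors with $\theta_j=\beta_0/k_j\pm\varepsilon$ is admissible and satisfies $0<k_j\theta_j<1$ for all $j$. Put $\tau_j=n^{-1/2}2^{|\ell|/2+k_j\ell_j}$. The configuration of Lemma~\ref{lem:transfer} has
\[
t_j(R')\asymp\sqrt n\,b_R\,\tau_j\,\delta_j^{k_j},\qquad|R'|\asymp2^{-|\ell|}/|W| .
\]
Thus \eqref{eq:product} gives
\[
\sum_{R\subseteq W}(\sqrt n\,b_R)^{|\theta|}\lesssim2^{|\ell|}\prod_j\tau_j^{-\theta_j}\prod_j\delta_j^{1-k_j\theta_j}.
\]
In each direction, every dyadic length occurs at most four times among the intervals $W_j$. The last product therefore has a bounded sum over cells. Since $|\theta|\le2$, we have $\min(b_R^2,1/n)\le n^{-1}(\sqrt n\,b_R)^{|\theta|}$. Since $\beta_0\alpha/2=1-\beta_0$, we have $2^{|\ell|}/n=n^{-\beta_0}\prod_j\tau_j^{\beta_0/k_j}$. It follows that
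\[
S_\ell\lesssim n^{-\beta_0}\prod_j\tau_j^{\beta_0/k_j-\theta_j}.
\]
Choose the plus sign in $\theta_j$ exactly when $\tau_j\ge1$. The product becomes $2^{-\varepsilon\sum_j|\log_2\tau_j|}$. Finally, let $v=\ell-\ell^*$. The definition of $\ell^*$ gives $\log_2\tau_j=k_jv_j+\frac12\sum_iv_i$. Hence $\sum_jv_j\log_2\tau_j\ge\|v\|_2^2$, and so $\sum_j|\log_2\tau_j|\ge\|v\|_2\ge|v|/\sqrt d$. This proves \eqref{eq:decay} with $\kappa=\varepsilon/\sqrt d$.
\end{proof}

\section{Proof of the Oracle Inequality}\label{app:oracle}

We use the following consequence of the matrix Chernoff bound \citep[Theorem~1.1]{Tropp}. Let $Z_i$ be finitely many independent positive semidefinite matrices of dimension $D$, with eigenvalues at most $\Lambda$. If $\lambda_{\min}(\sum_i\E Z_i)\ge t$, then
\begin{equation}\label{eq:chernoff}
\Prob\Big(\lambda_{\min}\Big(\sum_iZ_i\Big)<t/2\Big)\le D\exp\Big(-\frac{t}{8\Lambda}\Big).
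\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\mu$ be the vector of coefficients $\mu_\psi=\langle f_0,\psi\rangle$ with $|\ell|\le J$, and put $r=f_0-\mu^\top\boldsymbol\psi$. Then $\|r\|^2=\sum_{|\ell|>J}\sum_{R\in\cD_\ell}b_R^2$.

\medskip\noindent
\emph{One group.} Every $q$ in the procedure is at most $C\log n$, so $N=N_q\gtrsim n/\log n$. Also
\[
\|\boldsymbol\psi(x)\|_2^2\lesssim\sum_{|\ell|\le J}2^{|\ell|}\lesssim J^{d-1}2^J\lesssim n/(\log n)^3,
\]
and the dimension of $\boldsymbol\psi$ obeys the same bound. Assumption~\ref{as:design} gives $\lambda_{\min}(\E\widehat G)\ge p_-$. By \eqref{eq:chernoff}, the event $\mathcal E=\{\lambda_{\min}(\widehat G)\ge p_-/2\}$ fails with probability at most $n\exp(-c\log^2n)\le n^{-2}$.

Write the estimated coefficient vector of the group as $\mu+u+\zeta$. On $\mathcal E$ we take
\[
u=\widehat G^{-1}\frac1N\sum_i\boldsymbol\psi(X_i)r(X_i),\qquad
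\zeta=\widehat G^{-1}\frac1N\sum_i\boldsymbol\psi(X_i)\xi_i,
\]
and off $\mathcal E$ we take $u=-\mu$ and $\zeta=0$. On $\mathcal E$, $u^\top\boldsymbol\psi$ is the empirical projection of $r$, so $u^\top\widehat Gu\le N^{-1}\sum_ir(X_i)^2$. Therefore
\begin{equation}\label{eq:bias}
\E\|u\|_2^2\le(2p_+/p_-)\|r\|^2+M^2n^{-2}.
\end{equation}
Given the covariates, $\zeta$ has mean zero, and on $\mathcal E$ its covariance matrix is at most $\sigma^2\widehat G^{-1}/N$. Each coordinate of $\zeta$ thus has conditional variance at most $v:=2\sigma^2/(p_-N)$.

\medskip\noindent
\emph{The median.} Fix $\psi$ of level $\ell$, and write $q=q_\ell$ and $\lambda=\lambda_\ell$, so that $\lambda^2=64v$. Let $u_\psi^\sharp$ and $\zeta_\psi^\sharp$ be the $q$th largest values of $|u_\psi|$ and $|\zeta_\psi|$ among the $4q$ groups. At most $2q-2$ groups have an error larger than $u^\sharp_\psi+\zeta^\sharp_\psi$. Hence
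\[
|\widehat\mu_\psi-\mu_\psi|\le u_\psi^\sharp+\zeta_\psi^\sharp .
\]
By Chebyshev's inequality and the independence of the groups,
$\Prob((\zeta_\psi^\sharp)^2>y)\le\binom{4q}{q}(v/y)^q\le(16v/y)^q$. Since $q\ge2$,
\begin{equation}\label{eq:noise}
\E(\zeta_\psi^\sharp-\lambda)_+^2\le\int_{\lambda^2}^\infty(16v/y)^q\,dy\le\lambda^24^{-q}.
\end{equation}

\medskip\noindent
\emph{Thresholding.} Let $T_\lambda$ denote soft thresholding at $\lambda$. If $|z|\le\lambda$, then $T_\lambda(x+z)$ lies between $0$ and $x$ and within $2\lambda$ of $x$. As $T_\lambda$ is $1$-Lipschitz, for all $z$ we have
$|T_\lambda(x+z)-x|\le\min(|x|,2\lambda)+(|z|-\lambda)_+$. Consequently,
\[
\|\widehat f-f_0\|^2\le\|r\|^2+3\sum_\psi\Big\{\min(\mu_\psi^2,4\lambda_\ell^2)+(\zeta^\sharp_\psi-\lambda_\ell)_+^2+(u_\psi^\sharp)^2\Big\},
\]
where $\ell$ is the level of $\psi$. We bound the three sums in turn.

We have $\lambda_\ell^2\lesssim q_\ell/n$, and at most $(2K)^d$ basis functions are attached to a box. The first sum is therefore at most a constant times the first term in the theorem. By \eqref{eq:noise}, the expectation of the second sum is at most a constant times
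\[
\sum_\ell2^{|\ell|}\frac{q_\ell}{n}4^{-q_\ell}
\le\frac{2^{|\ell^\circ|}}{n}\sum_\ell\big(3+|\ell-\ell^\circ|\big)2^{-|\ell-\ell^\circ|}
\lesssim\frac{2^{|\ell^\circ|}}{n}.
\]
For the third sum, fix $q$. The terms with $q_\ell=q$ add up to at most $q^{-1}$ times the sum of $\|u\|_2^2$ over the $4q$ groups. There are $O(\log n)$ values of $q$. By \eqref{eq:bias}, the expectation of the third sum is at most $C(\|r\|^2+n^{-2})\log n$. Collecting the bounds proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:variational}}\label{app:minimax}

\emph{The exponent of $\Psi$.} The upper bound in \eqref{eq:psi-exponent} is \eqref{eq:psi-basic}. If $\beta+\varepsilon>1$, so is the lower bound. Otherwise, by \eqref{eq:beta}, some configuration has $\sum_Re_R^{1-\beta-\varepsilon}>1$. It has at least two boxes because $e_R\le1$, and Lemma~\ref{lem:iterate} applies.

\medskip\noindent
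\emph{The minimax lower bound.} We use Assouad's method, with any design satisfying Assumption~\ref{as:design} and independent $N(0,\sigma^2)$ errors. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ and $|D_j\phi|\le1$ for all $j$. Given a configuration, let $\phi_R$ be $\phi$ rescaled affinely to the box $R$ and multiplied by $\min\{a_R,(n|R|)^{-1/2}\}$. Then
\[
|D_j\phi_R|\le t_j(R),\qquad\|\phi_R\|^2=\|\phi\|^2\min(e_R,1/n).
\]
For signs $\omega_R\in\{-1,1\}$, put
\[
f_\omega=c\Big(g+w+\sum_R\omega_R\phi_R\Big).
\]
These functions satisfy $D_jf_\omega\ge0$ and $|f_\omega|\le c(d+3)$. For small $c$ they belong to $\cF(k,s,0)\subseteq\cF$.

If $\omega$ and $\omega'$ differ only at $R$, the Kullback--Leibler divergence between the two laws of the sample is at most $2c^2p_+/\sigma^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. For any estimator $\widetilde f$,
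\[
\int_R(\widetilde f-f_\omega)^2+\int_R(\widetilde f-f_{\omega'})^2\ge2c^2\|\phi_R\|^2,
\]
so the average of its two risks on $R$ is at least $c^2\|\phi_R\|^2/2$. Averaging over $\omega$ and summing over $R$ gives $\risk\gtrsim\sum_R\min(e_R,1/n)$. The constant does not depend on the configuration, and hence $\risk\gtrsim\Psi(n)$.

\medskip\noindent
\emph{The risk of $\widehat f_n$.} Let $f_0\in\cF$, and use the notation of Proposition~\ref{prop:coefficients}. For $|\ell|>J$, Bessel's inequality gives $b_R^2\le M^22^{-|\ell|}\le M^2(\log n)^{d+2}/n$. Hence
\begin{equation}\label{eq:high}
\sum_{R\in\cD_\ell}b_R^2\lesssim(\log n)^{d+2}S_\ell\qquad\text{for }|\ell|>J .
\end{equation}
By \eqref{eq:S}, the sum of $S_\ell$ over the levels with $\max_j\ell_j\le2\log_2n$ is at most $C(\log n)^{2d}\Psi(n)$. These levels include all those with $|\ell|\le J$. By \eqref{eq:tail}, the sum of $b_R^2$ over all remaining levels is at most $C\sum_{i>2\log_2n}i^{2d}2^{-i}\lesssim1/n$. Theorem~\ref{thm:oracle} with $\ell^\circ=0$ now gives
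\[
\E\|\widehat f_n-f_0\|^2\lesssim(\log n)^{2d+1}\Psi(n)+\frac1n+\log n\Big\{(\log n)^{3d+2}\Psi(n)+\frac1n\Big\}.
\]
Since $\Psi(n)\ge1/n$, this proves \eqref{eq:sandwich}.

\medskip\noindent
\emph{The risk of $\widehat f_n^{\,*}$.} Suppose $2\rho<2+\alpha$, and apply Theorem~\ref{thm:oracle} with $\ell^\circ=\ell^*$. By \eqref{eq:decay}, its first term is at most
\[
Cn^{-\beta_0}\sum_\ell\big(3+|\ell-\ell^*|\big)2^{-\kappa|\ell-\ell^*|}\lesssim n^{-\beta_0}.
\]
Its second term equals $n^{-\beta_0}$, because $|\ell^*|=(1-\beta_0)\log_2n$. For $|\ell|>J$ and large $n$, we have $|\ell-\ell^*|\ge J-|\ell^*|\ge(\beta_0/2)\log_2n$. By \eqref{eq:high} and \eqref{eq:decay}, the third term is at most $C(\log n)^{d+3}n^{-\beta_0-\kappa\beta_0/4}\lesssim n^{-\beta_0}$. This completes the proof. \qed

\end{document}
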